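# Swapping Investments: A Short Proof of Monoculture in LLM Leaderboards

Claude

*Autonomous unpublished manuscript*

## Abstract

Head-to-head leaderboards reward model developers for beating one another, which can push them toward the same capability profile. Raman, Fang, and Chen (2026) proved that developers with similar production functions choose similar profiles at equilibrium. Their proof builds a counterfactual game, finds equilibria of both games with fixed-point theorems, and compares the two. We give a shorter proof that stays inside the original game. We exchange the investments of the two developers and apply strong monotonicity once. An equilibrium is found by minimizing a continuous function on a compact set, so no fixed-point or minimax theorem is used. The bounds hold at full strength, with a constant that does not depend on the number of developers or capabilities. The symmetry of head-to-head comparisons also gives a short proof of the companion theorem on differentiation, with a better bound and no strong convexity assumption.

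## 1 Introduction

Large language models (LLMs) are often ranked by how frequently users prefer them to their rivals (Chiang et al., 2024). The value of improving a capability then depends on where the other developers stand. One concern is that a shared scoreboard leads everyone to build the same kind of model, a form of monoculture (Kleinberg and Raghavan, 2021).

Raman, Fang, and Chen (2026), hereafter RFC, study this concern through a game in which developers divide costly investment among capabilities. Their main result on monoculture, Theorem 2 of their paper, says that two developers whose production functions are $\epsilon$-close make investments that are $O(\epsilon/\mu)$-close, where $\mu$ measures the stability of the game. Their proof, the only one we know, has four stages:

- Obtain an equilibrium from the Debreu–Fan–Glicksberg theorem.
- Form a second game in which the two developers are identical.
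- Use Kakutani's theorem to find an equilibrium of the second game in which the two act alike.
- Bound the distance between the equilibria of the two games.

In this paper, we show that the second game is unnecessary. If two similar developers trade investments, they approximately trade marginal incentives as well, so the traded profile is almost an equilibrium. Strong monotonicity places it close to the true equilibrium. But the distance between these two profiles is exactly $\sqrt2$ times the distance between the two investments, which is the quantity we want to bound.

Our approach draws on work on symmetric games and on zero-sum games. The swap makes quantitative the familiar fact that a unique equilibrium inherits the symmetries of its game. The existence proof combines an identity for network zero-sum games (Kadan and Fu, 2020) with a classical proof of the minimax theorem (Karlin, 1959). Section 6 describes what we take from each.

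We make three contributions, and number our theorems to match those of RFC.

1. We prove the similarity theorem (Theorem 2) by a single swap, with explicit constants.
2. We prove equilibrium existence (Lemma 1 and Theorem 1) using only compactness and concavity. The proof of Theorem 2 therefore rests on no result of RFC and on no topological theorem beyond compactness.
3. We prove the differentiation theorem (Theorem 3) by adding two Lipschitz inequalities. This removes one hypothesis and one factor from the bound of RFC.

## 2 Model and Preliminaries

We use the model of RFC. There are $N\ge2$ developers and $K$ capabilities. Developer $r$ chooses an investment $x_r\in\mathbb R_+^K$ and obtains the capability vector $\theta_r=F_r(x_r)\in\mathbb R_+^K$. We write $g_{r,k}$ for coordinate $k$ of the production function $F_r$. Utility is win rate minus cost:

$$
u_r(x)=\frac1{N-1}\sum_{s\ne r}\sum_{k=1}^K w_k\,\sigma\big(g_{r,k}(x_r)-g_{s,k}(x_s)\big)-c(\|x_r\|_1).
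$$

The weights $w_k\ge0$ sum to one. The cost $c$ is differentiable, strictly increasing, and unbounded, with $c(0)=0$. The win probability $\sigma:\mathbb R\to[0,1]$ is twice differentiable, with $\sigma'>0$ and

$$
\sigma(z)+\sigma(-z)=1. \tag{1}
$$

In particular, $\sigma'$ is even and $\sigma''$ is odd. Throughout, "equilibrium" means pure-strategy Nash equilibrium, and $\|\cdot\|$ is the Euclidean norm.

Investing nothing gives nonnegative utility, while spending more than $1$ gives negative utility. The equilibria are therefore unchanged if each developer is confined to the compact convex set

$$
\mathcal X=\{z\in\mathbb R_+^K:\|z\|_1\le c^{-1}(1)\}.
$$

For nonzero $\theta_i$ and $\theta_j$, monoculture is measured by the cosine $H_{i,j}=\theta_i^\top\theta_j/(\|\theta_i\|\|\theta_j\|)$. Expanding the square relates it to distance:

$$
\|\theta_i-\theta_j\|^2=\big(\|\theta_i\|-\|\theta_j\|\big)^2+2\|\theta_i\|\|\theta_j\|\,(1-H_{i,j}). \tag{2}
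$$

## 3 Equilibria Without Fixed Points

We first show that an equilibrium exists. The case needed for the similarity theorem is that of strictly concave utilities.

**Lemma 1 (Strictly Concave Utilities).** *Consider the game on $\mathcal X^N$ with continuous production functions and with any continuous cost $h(x_r)$ in place of $c(\|x_r\|_1)$. If each $u_r$ is strictly concave in $x_r$, then an equilibrium exists.*

By (1), whatever one developer wins in a comparison, the other loses. This makes the total gain from unilateral deviations a convex function of the current profile. A profile that minimizes the largest such gain turns out to be an equilibrium (proof in Appendix A.1).

RFC state their results under the following curvature condition.

**Condition (C).** The cost $c$ is convex, each $g_{r,k}$ is twice continuously differentiable, $\rho:=\sup_z\sigma''(z)/\sigma'(z)$ is finite, and

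$$
-\nabla^2g_{r,k}\succeq\rho\,\nabla g_{r,k}\nabla g_{r,k}^\top\qquad\text{everywhere, for all } r,k.
$$

Finiteness of $\rho$ is implicit in RFC, where it appears as a coefficient in the same inequality.

**Theorem 1 (Existence).** *Under Condition (C), an equilibrium exists.*

Condition (C) makes utilities concave, and a vanishing quadratic cost makes them strictly concave (proof in Appendix A.3). The proof of Theorem 2 uses only Lemma 1 and does not need this step.

## 4 How Far Apart Are Two Developers?

We now bound the distance between two developers at equilibrium. We give an upper bound when their technologies are close, and then a lower bound when their marginal costs differ.

### 4.1 A Swap Shows That Similar Developers Stay Close

Let $G_r=-\nabla_{x_r}u_r$, and call $G=(G_1,\dots,G_N)$ the pseudogradient. Define

$$
A=\sup_z\sigma'(z),\qquad B=\sup_z|\sigma''(z)|.
$$

Both are finite under Condition (C). Indeed, $|\sigma''|\le\rho\sigma'$ by symmetry, so $\log\sigma'$ is $\rho$-Lipschitz. Every unit interval contains a point where $\sigma'\le1$, by the mean value theorem. Hence $A\le e^\rho$ and $B\le\rho e^\rho$. For the logistic function, $A=1/4$ and $B<1/10$.

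**Theorem 2 (Similar Production Functions).** *Assume Condition (C). Suppose that the production functions are $L$-Lipschitz and that, for some $\mu>0$,*

$$
\big(G(y)-G(x)\big)^\top(y-x)\ge\mu\|y-x\|^2\qquad\text{for all }x,y\in\mathcal X^N. \tag{3}
$$

*Suppose that developers $i\neq j$ satisfy*

$$
\|F_i(z)-F_j(z)\|\le\epsilon,\qquad\|\nabla g_{i,k}(z)-\nabla g_{j,k}(z)\|\le\epsilon\qquad\text{for all }z\in\mathcal X\text{ and all }k.
$$

*Let $\kappa=A+2BL$. Then an equilibrium exists, and every equilibrium $x$ satisfies*

$$
\|x_i-x_j\|\le\frac{\kappa\epsilon}{\mu},\qquad\|\theta_i-\theta_j\|\le\epsilon\Big(1+\frac{\kappa L}{\mu}\Big).
$$

*If also $\|\theta_i\|,\|\theta_j\|\ge m>0$, then*

$$
H_{i,j}\ge1-\frac{\epsilon^2}{2m^2}\Big(1+\frac{\kappa L}{\mu}\Big)^2.
$$

These are the three conclusions of RFC's Theorem 2, under the same hypotheses, with the $O(\cdot)$ constants written out. To prove them, we let $y$ be the equilibrium $x$ with the investments of $i$ and $j$ exchanged. Developer $i$ at $y$ faces nearly the problem that developer $j$ faces at $x$, and vice versa. Substituting this pair of profiles into (3) gives the first bound, and the other two follow directly (proof in Appendix A.2).

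The constant $\kappa$ depends on $L$. So does the constant in RFC's proof, through its bound on the production gradients. The following example shows that this dependence cannot be removed.

**Example 1 (The constant must grow with $L$).** Take $N=3$, $K=1$, and logistic $\sigma$, so that $\rho=1$. Fix $\epsilon>0$. For $\lambda>0$, let $f(z)=\log(1+\lambda z)$ and

$$
F_1=f+\epsilon,\qquad F_2=f,\qquad F_3=0,\qquad c(z)=\lambda^2z^2.
$$

Condition (C) holds and $L=\lambda$. The Jacobian of $G$ has diagonal entries at least $2\lambda^2$. Its off-diagonal entries $\frac12\sigma''(\theta_r-\theta_s)F_r'F_s'$ are antisymmetric. Thus (3) holds with $\mu=2\lambda^2$, and the equilibrium is unique.

Developers 1 and 2 invest positive amounts because $c'(0)=0$. If both invested $z$, their first-order conditions would give $\sigma'(f(z)+\epsilon)=\sigma'(f(z))$. This is impossible, since $\sigma'$ is strictly decreasing on $[0,\infty)$. Changing $\lambda$ only changes the unit of investment, so $|x_1-x_2|=d_0/\lambda$ for some $d_0>0$ independent of $\lambda$. Hence $\mu|x_1-x_2|/\epsilon=(2d_0/\epsilon)L$, which grows linearly in $L$.

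### 4.2 A Cancellation Shows That Different Developers Stay Apart

For the lower bound we work with capabilities instead of investments, as RFC do. For a list $Y$ of $N-1$ rival capability vectors, define

$$
C_r(\theta)=\min_{z:\,F_r(z)=\theta}c(\|z\|_1),\qquad V_Y(\theta)=\frac1{N-1}\sum_{v\in Y}\sum_kw_k\,\sigma(\theta_k-v_k),\qquad\phi_{r,Y}=C_r-V_Y.
$$

At a given equilibrium, let $Y_r=(\theta_s)_{s\ne r}$ list the rivals of developer $r$.

**Theorem 3 (Different Marginal Costs).** *Fix an equilibrium and developers $i\ne j$. Let $\Theta\subseteq\mathbb R_+^K$ contain $\theta_i$ and $\theta_j$ in its interior. Suppose that $C_i$ and $C_j$ are differentiable on $\Theta$, that $\phi_{j,Y_i}$ and $\phi_{j,Y_j}$ have $L$-Lipschitz gradients on $\Theta$, and that $\|\nabla C_i-\nabla C_j\|\ge\delta>0$ on $\Theta$. Then*

$$
\|\theta_i-\theta_j\|\ge\frac{\delta}{L}.
$$

*If $\theta_i$ and $\theta_j$ are nonzero, then*

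$$
H_{i,j}\le1-\frac{\big[\delta^2/L^2-(\|\theta_i\|-\|\theta_j\|)^2\big]_+}{2\|\theta_i\|\|\theta_j\|}.
$$

RFC assume that $\Theta$ is convex and contains the relevant best responses, and that every $\phi_{r,Y}$ is $\mu$-strongly convex with an $L$-Lipschitz gradient and a unique interior minimizer. These assumptions imply ours, because $\theta_r$ minimizes $\phi_{r,Y_r}$ over $\Theta$ (Appendix A.4). Their conclusions have $L(1+\rho_N)$ in place of $L$, where $\rho_N=B\|w\|_\infty/(\mu(N-1))$. Theorem 3 therefore contains their result.

The extra factor in their bound pays for the fact that the two developers face different rivals, namely each other. We use both lists of rivals at once, and the difference between them cancels because $\sigma'$ is even (proof in Appendix A.4).

## 5 Discussion

**Why is the proof shorter?** Any proof along these lines needs a second profile to compare with the equilibrium. RFC use an equilibrium of a modified game. They must show that it exists, that it can be chosen symmetric, and that the pseudogradients of the two games are close in every block. The swapped profile is given by a formula, and it differs from the equilibrium in only two blocks. The incentives of the other $N-2$ developers never enter the estimate, which is also why $\kappa$ does not depend on $N$.

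| Step | RFC | This paper |
|---|---|---|
| Existence for Theorem 2 | Hessian bound and Debreu–Fan–Glicksberg | Minimum of a continuous function |
| Comparison profile | Second game and Kakutani | Exchange $x_i$ and $x_j$ |
| Pseudogradient estimate | All $N$ blocks, at every profile | Two blocks, at one pair of profiles |
| Cosine bound | Estimate for normalized vectors | Identity (2) |
| Theorem 3 | Counterfactual best response and strong convexity | Sum of two Lipschitz inequalities |

**Limitations.** We treat the three theorems of RFC, and do not revisit their propositions or their empirical study. Condition (3) already forces the equilibrium to be unique, so the phrase "every equilibrium" in Theorem 2 adds no strength. Lemma 1 and Theorem 3 rely on the symmetry (1), and we make no claim for evaluation rules that lack it.

## 6 Related Work

**Leaderboard Competition.** The closest work is RFC, to whom the model and the original forms of Theorems 1–3 are due. We retain their restriction to $\mathcal X$, their Hessian computation for Theorem 1, and their termwise way of comparing gradients. Identity (2) appears in their proof of Theorem 3. Our changes are the comparison profile in Theorem 2, the cancellation in Theorem 3, and the route to existence.

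**Symmetric and Monotone Games.** Monotonicity of the pseudogradient as a uniqueness condition goes back to Rosen (1965). Combining it with first-order conditions to bound the movement of a solution is the standard sensitivity argument for variational inequalities (Dafermos, 1988), and RFC use it too. It is folklore that permuting identical players maps equilibria to equilibria, so that a unique equilibrium is symmetric. Hefti (2017) studies asymmetric equilibria of symmetric games through a reduction to two players. Our proof of Theorem 2 applies the sensitivity argument to the permutation in this folklore proof.

**Zero-Sum Structure in Contests.** Cai et al. (2016) study zero-sum polymatrix games, and Kadan and Fu (2020) extend them to concave payoffs. The skew-symmetry in Appendix A.1 is a version of an identity of Kadan and Fu. Hwang and Rey-Bellet (2018) observe that contests with separable costs are strategically equivalent to zero-sum games, and analyze them through the deviation function of Nikaidô and Isoda (1955). Xu, Zenou, and Zhou (2022) treat multi-battle contests through variational inequalities. We claim no novelty for the statement of Lemma 1. Its proof adapts the elementary minimax argument for strictly convex–concave functions found in Karlin (1959). The idea that the duality gap shrinks in the direction of the best response also appears in Hofbauer and Sorin (2006).

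## 7 Conclusion

Similar developers behave similarly on a leaderboard because exchanging their investments nearly preserves equilibrium, and a strongly monotone game has no near-equilibria far from its equilibrium. This observation proves the monoculture theorem of RFC within the original game. The symmetry of pairwise win probabilities supplies the rest: it gives existence without fixed points and a sharper bound on differentiation.

## A Proofs

### A.1 Proof of Lemma 1

For $x,y\in\mathcal X^N$, let

$$
\Psi(x,y)=\sum_r\big[u_r(y_r,x_{-r})-u_r(x)\big].
$$

By (1), the win rates at any profile sum to $N/2$. Therefore

$$
\Psi(x,y)=\frac1{N-1}\sum_r\sum_{s\ne r}\sum_kw_k\Big[\sigma\big(g_{r,k}(y_r)-g_{s,k}(x_s)\big)-\tfrac12\Big]+\sum_r\big[h(x_r)-h(y_r)\big].
$$

Since $\sigma-\frac12$ is odd, $\Psi(x,y)=-\Psi(y,x)$. By hypothesis $\Psi$ is strictly concave in its second argument, so it is convex in its first.

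Let $b(x)$ be the unique maximizer of $\Psi(x,\cdot)$ on $\mathcal X^N$. The map $b$ is continuous: if $x^n\to x$, then every limit point of $b(x^n)$ maximizes $\Psi(x,\cdot)$ and so equals $b(x)$. By compactness we can choose $x$ to minimize $R(x):=\Psi(x,b(x))$.

For $0<t\le1$, put $x^t=(1-t)x+t\,b(x)$. Minimality, convexity, and the bound $\Psi(x,\cdot)\le R(x)$ give

$$
R(x)\le\Psi\big(x^t,b(x^t)\big)\le(1-t)R(x)+t\,\Psi\big(b(x),b(x^t)\big).
$$

Hence $R(x)\le\Psi(b(x),b(x^t))$, and the right side tends to $\Psi(b(x),b(x))=0$ as $t\to0$. Thus $\Psi(x,y)\le0$ for every $y$. Taking $y$ to differ from $x$ in one block shows that no developer has a profitable deviation. $\square$

### A.2 Proof of Theorem 2

Applying (3) to profiles that differ only in block $r$ shows that $u_r$ is strictly concave in $x_r$. Lemma 1 then gives an equilibrium. Let $x$ be any equilibrium, let $d=x_j-x_i$, and let $y$ be $x$ with $x_i$ and $x_j$ exchanged.

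**The swap nearly exchanges incentives.** We have

$$
G_r(x)=c'(\|x_r\|_1)\mathbf 1-\frac1{N-1}\sum_{s\ne r}\sum_kw_k\,\sigma'\big(g_{r,k}(x_r)-g_{s,k}(x_s)\big)\nabla g_{r,k}(x_r).
$$

In both $G_i(y)$ and $G_j(x)$ the developer invests $x_j$, so the cost terms agree. Match rival $j$ in $G_i(y)$ with rival $i$ in $G_j(x)$, both of whom invest $x_i$. Match every other rival with itself. In matched terms, the arguments of $\sigma'$ differ by at most $2\epsilon$. The production gradients differ by at most $\epsilon$ and have norm at most $L$. So matched products $\sigma'\nabla g$ differ in norm by at most $A\epsilon+2BL\epsilon=\kappa\epsilon$. The coefficients $w_k/(N-1)$ sum to one, and the same reasoning applies with $i$ and $j$ interchanged. Hence

$$
\|G_i(y)-G_j(x)\|\le\kappa\epsilon,\qquad\|G_j(y)-G_i(x)\|\le\kappa\epsilon. \tag{4}
$$

**Monotonicity bounds the swap.** At equilibrium, neither developer gains by moving toward the other's investment. Thus $G_i(x)^\top d\ge0\ge G_j(x)^\top d$. The only nonzero blocks of $y-x$ are $d$ in position $i$ and $-d$ in position $j$. By (3) and (4),

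$$
\begin{aligned}
2\mu\|d\|^2&\le\big(G_i(y)-G_i(x)\big)^\top d-\big(G_j(y)-G_j(x)\big)^\top d\\
&\le2\big(G_j(x)-G_i(x)\big)^\top d+2\kappa\epsilon\|d\|\\
&\le2\kappa\epsilon\|d\|.
\end{aligned}
$$

So $\|d\|\le\kappa\epsilon/\mu$, and

$$
\|\theta_i-\theta_j\|\le\|F_i(x_i)-F_i(x_j)\|+\|F_i(x_j)-F_j(x_j)\|\le\frac{L\kappa\epsilon}{\mu}+\epsilon.
$$

Finally, (2) gives $1-H_{i,j}\le\|\theta_i-\theta_j\|^2/(2m^2)$. $\square$

### A.3 Proof of Theorem 1

For $g=g_{r,k}$ and any constant $t$, the Hessian of $z\mapsto\sigma(g(z)-t)$ is

$$
\sigma'\nabla^2g+\sigma''\nabla g\nabla g^\top\preceq(\sigma''-\rho\sigma')\nabla g\nabla g^\top\preceq0.
$$

The cost $c(\|z\|_1)$ is convex on $\mathcal X$, so each $u_r$ is concave in $x_r$. With the cost $h(z)=c(\|z\|_1)+\|z\|^2/n$, utilities are strictly concave, and Lemma 1 gives an equilibrium $x^n\in\mathcal X^N$. The added term tends to zero uniformly on $\mathcal X$. By continuity, any limit point of $(x^n)$ is an equilibrium of the original game. $\square$

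### A.4 Proof of Theorem 3

Let $x$ be the equilibrium and let $r\in\{i,j\}$. For $\theta\in\Theta$, choose an investment $z$ attaining $C_r(\theta)$. Then

$$
-\phi_{r,Y_r}(\theta)=u_r(z,x_{-r})\le u_r(x)\le-\phi_{r,Y_r}(\theta_r).
$$

So $\theta_r$ minimizes $\phi_{r,Y_r}$ over $\Theta$. Since $\theta_r$ is interior, $\nabla\phi_{r,Y_r}(\theta_r)=0$. Writing $P=\nabla\phi_{j,Y_i}$ and $Q=\nabla\phi_{j,Y_j}$, we obtain

$$
P(\theta_i)=\nabla C_j(\theta_i)-\nabla C_i(\theta_i),\qquad Q(\theta_j)=0.
$$

The lists $Y_i$ and $Y_j$ differ only in that the first contains $\theta_j$ where the second contains $\theta_i$. Therefore

$$
(P-Q)(\theta)_k=\frac{w_k}{N-1}\big[\sigma'(\theta_k-\theta_{i,k})-\sigma'(\theta_k-\theta_{j,k})\big].
$$

Because $\sigma'$ is even, this takes opposite values at $\theta=\theta_i$ and $\theta=\theta_j$. That is, $P(\theta_i)+P(\theta_j)=Q(\theta_i)+Q(\theta_j)$. Together with $Q(\theta_j)=0$, this gives

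$$
2P(\theta_i)=\big[P(\theta_i)-P(\theta_j)\big]+\big[Q(\theta_i)-Q(\theta_j)\big].
$$

The left side has norm at least $2\delta$, and the right side has norm at most $2L\|\theta_i-\theta_j\|$. This proves the distance bound. The bound on $H_{i,j}$ follows from (2) and $H_{i,j}\le1$. $\square$
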